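\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}
\newcommand{\Med}[1]{\left\langle #1 \right\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An exact criterion for the infinite volume limit in Gaussian mean field models with one overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guerra and Toninelli proved that Gaussian mean field models have a thermodynamic limit when the covariance is a convex function of additive overlaps and the self-overlaps are bounded. We show that their theorem is false without convexity. For a single overlap with continuous kernel, we find the exact replacement for this hypothesis: a continuous covariance function admits a model with no limit if and only if one of its translates is the Fourier transform of a finite positive measure which is not purely atomic. In that case a single model fails to converge at every positive temperature, and has as subsequential limits all the functions allowed by elementary bounds. These models have constant self-overlap, and their mutual overlap is necessarily unbounded. We also give a convex model, again with unbounded mutual overlap, which converges arbitrarily slowly, and a model with bounded overlap and continuous covariance function whose ground state energy per site does not converge.
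\end{abstract}

\section{Introduction}

Guerra and Toninelli \cite{GT1} used interpolation to prove that the free energy of the Sherrington-Kirkpatrick (SK) model has an infinite volume limit. In \cite{GT2} they extended the result to general spins and to Gaussian Hamiltonians with covariance $Nf(Q_N(\sigma,\sigma'))$. Here $Q_N$ is any finite family of overlaps which are additive in the system size, the self-overlaps $Q_N(\sigma,\sigma)$ are bounded, and $f$ is convex. In their conclusions they describe convexity as essential and the uniform bounds as technical.

Later work suggests that convexity is needed only by the proof. The odd $p$-spin models were treated by means of Talagrand's positivity principle \cite{T,P1,P2}, and non-convex multi-species Ising models were solved in \cite{CIM}; see also \cite{CCM}. Ho \cite{Ho} proved convergence for all vector spin glasses with compactly supported spins, whose covariance is a power series in the matrix of scalar products, and obtained the rate $N^{-1/4}$ for finitely supported spins; see also \cite{CHI}. We know of no earlier model which satisfies the other hypotheses of \cite{GT2} and has no limit.

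In the present paper we construct such models and, when there is one overlap, we determine all the functions $f$ for which they exist. The simplest example has integer spins and
\begin{equation}\label{intro}
E\,H_N(\sigma)H_N(\sigma')=N\exp\Big[-\Big(\frac1N\sum_{i=1}^N(\sigma_i-\sigma'_i)\Big)^2\Big].
\end{equation}
Its free energy per site is bounded and self-averaging. Nevertheless, for a suitable {\sl a priori} measure, independent of $N$ and of the temperature, it tends along different subsequences to zero, to the annealed value, and to the free energy of the SK model. Measures with this property are generic in the sense of Baire.

The role of boundedness should be made clear at once. The hypothesis stated in \cite{GT2} is a bound on $Q_N(\sigma,\sigma)$, and this is all that the convex case needs. In (\ref{intro}) one has $Q_N(\sigma,\sigma)=0$, while $Q_N(\sigma,\sigma')$ is unbounded. We prove that, with one overlap, this cannot be avoided at positive temperature. Thus one may give up either convexity or the bound on the mutual overlap, but not both. At zero temperature, even a bounded overlap does not suffice if $f$ is only continuous.

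The convergence proof combines the decomposition of the configuration space in \cite{GT2} with the positivity principle, used as in \cite{T,P1}. What allows us to apply them is a classification of the possible overlaps, which is related in spirit to Schoenberg's theorem on positive definite functions \cite{Sch}. The counterexamples are assembled from Derrida's random energy model (REM) \cite{D}. The idea of one law having all possible subsequential limits goes back to Doeblin's universal laws \cite[XVII.9]{F}.

Section 2 defines the models and collects standard estimates. Section 3 contains the results and some examples. The proofs occupy Sections 4 to 6, and Section 7 lists what remains open.

\section{Basic definitions}

The spins $\sigma_1,\ldots,\sigma_N$ belong to a separable metric space $\cS$ with a Borel probability measure $\nu$. Let $m$ be a bounded measurable map from $\cS$ to a Euclidean space, and let $q:\cS\times\cS\to\R$ be continuous, with
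\begin{equation}\label{diag}
|q(a,a)|\le M\qquad\forall a\in\cS.
\end{equation}
We set
$$m_N(\sigma)=\frac1N\sum_{i=1}^Nm(\sigma_i),\qquad Q_N(\sigma,\sigma')=\frac1N\sum_{i=1}^Nq(\sigma_i,\sigma'_i).$$
This is the general form of variables which are additive in the sense of \cite{GT2}. An {\sl admissible model} with covariance function $f$ is a sequence of measurable Gaussian fields $H_N$ on $\cS^N$ such that, uniformly in the configurations,
\begin{equation}\label{model}
EH_N(\sigma)=Ng(m_N(\sigma))+O(1),\quad
{\rm Cov}(H_N(\sigma),H_N(\sigma'))=Nf(Q_N(\sigma,\sigma'))+O(1),
\end{equation}
where $g$ and $f:\R\to\R$ are continuous. For one overlap, the theorem of \cite{GT2} assumes in addition that $f,g$ are $C^1$ and that $f$ is convex. We work with the pressure
$$p_N(\beta)=\frac1NE\ln Z_N(\beta),\qquad Z_N(\beta)=\int e^{-\beta H_N}\,d\nu^{\otimes N},\qquad\beta\ge0,$$
which is $-\beta$ times the quenched free energy per site.

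Let $\xi_0,\xi_1$ be independent centered Gaussian fields with bounded covariances $c_0,c_1$, and let $\lambda$ be a finite measure. Integration by parts gives
\begin{equation}\label{interp}
\frac d{dt}E\ln\int e^{\sqrt t\,\xi_1+\sqrt{1-t}\,\xi_0}d\lambda
=\frac12\Med{(c_1-c_0)(\sigma,\sigma)-(c_1-c_0)(\sigma,\sigma')},
\end{equation}
where $\Med{\cdot}$ is the average over two replicas and over the disorder. By Jensen's inequality,
\begin{equation}\label{jensen}
0\le E\ln\int e^{\xi_0+\xi_1}d\lambda-E\ln\int e^{\xi_0}d\lambda\le\frac12\sup_\sigma c_1(\sigma,\sigma).
\end{equation}

Gaussian concentration, as in \cite{GT2}, gives $P(|N^{-1}\ln Z_N-p_N|\ge u)\le2e^{-Nu^2/C}$. The same bound, with the same $C$, holds with any finite measure in place of $\nu^{\otimes N}$. This has two consequences. First, $N^{-1}\ln Z_N-p_N\to0$ almost surely, and by convexity the convergence is locally uniform in $\beta$. All our statements about limits and limit points of $p_N$ therefore hold almost surely for $N^{-1}\ln Z_N$. Second, if $\nu^{\otimes N}$ is written as a sum of a bounded number of nonrandom measures, with partition functions $Z_N^{(j)}$, then
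\begin{equation}\label{split}
E\ln Z_N\le\max_jE\ln Z_N^{(j)}+O(\sqrt N).
\end{equation}

Finally, the error terms in (\ref{model}) can be removed. Repeating each configuration $n$ times and letting $n\to\infty$, one sees that $f(Q_N)$ is itself a symmetric positive semidefinite kernel. In particular $|f(Q_N)|\le\max_{|x|\le M}|f(x)|$. By (\ref{interp}), dropping the error terms changes $p_N$ by $O(1/N)$, and we do so from now on.

\section{The criterion for the thermodynamic limit}

We call $f$ {\sl exceptional} if, for some $x_0\in\R$,
\begin{equation}\label{exc}
f(x_0+x)=\int\cos(\omega x)\,d\varrho(\omega)\qquad\forall x\in\R,
\end{equation}
where $\varrho$ is a finite symmetric positive measure whose non-atomic part has mass $v>0$. Then $x_0$ is the only maximum point of $f$, so $x_0$ and $v$ are determined by $f$. An exceptional function is bounded and not constant, hence never convex.

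\begin{theorem}\label{t1}
In an admissible model, $\lim_{N\to\infty}p_N(\beta)$ exists for every $\beta$, except possibly when $f$ is exceptional and
\begin{equation}\label{diff}
q(a,b)=x_0+\phi(a)-\phi(b)
\end{equation}
with $\phi$ unbounded. In this remaining case, if $\int|\phi|^rd\nu<\infty$ for some $r\ge0$, then
\begin{equation}\label{osc}
\limsup_{N\to\infty}p_N(\beta)-\liminf_{N\to\infty}p_N(\beta)\le\frac{v\beta^2}{2(1+r)}.
\end{equation}
\end{theorem}

In particular, convexity is superfluous if $q$ is bounded or symmetric. The next result shows that the exception is real for every exceptional $f$, and that the constant in (\ref{osc}) cannot be improved for any $r$.

Let $\mathcal X_r$ be the space of probability measures on $\Z$ with finite $r$-th moment, with the complete metric $\sum_a(1+|a|)^r|\nu(a)-\nu'(a)|$. Let $\mathcal P_{v,r}$ be the set of continuous convex functions $p$ on $[0,\infty)$ such that
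\begin{equation}\label{class}
p(0)=0,\qquad0\le p'(\beta)\le v\beta,\qquad p(\beta)\le\frac{v\beta^2}{2(1+r)},
\end{equation}
where $p'$ is the right derivative. For $r=0$ the last condition follows from the others.

\begin{theorem}\label{t2}
Let $f$ be exceptional and $r\ge0$. If $r>0$, assume also that $f$ vanishes at infinity. Consider the admissible model with $\cS=\Z$, $g=0$ and $q(a,b)=x_0+a-b$. For every $\nu$ in a dense $G_\delta$ subset of $\mathcal X_r$, the set of limit points of $(p_N)$, for locally uniform convergence in $\beta$, is exactly $\mathcal P_{v,r}$. In particular,
$$\liminf_{N\to\infty}p_N(\beta)=0,\qquad\limsup_{N\to\infty}p_N(\beta)=\frac{v\beta^2}{2(1+r)}\qquad\forall\beta>0.$$
\end{theorem}

Together, the two theorems give the criterion: {\sl all admissible models with covariance function $f$ have a thermodynamic limit if and only if $f$ is not exceptional.}

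We add two complements. The first shows that convexity and (\ref{diag}) imply no rate of convergence.

\begin{theorem}\label{t3}
Let $\cS=\Z$, $g=0$, $q(a,b)=-(a-b)^2$ and $f(x)=e^x$. For every sequence $\delta_N\to0$ there is a measure $\nu$ such that $p_N(\beta)\to\beta^2/2$ for all $\beta$, while
$$\beta^2/2-p_N(\beta)\ge\delta_N$$
for all $\beta\ge1$ and all sufficiently large $N$.
\end{theorem}

The second concerns the ground state energy per site. We set $e_N=-N^{-1}E\inf_\sigma H_N(\sigma)$.

\begin{theorem}\label{t4}
There is an admissible model with $\cS$ a countable compact subset of $[0,1]$, $g=0$, $q(a,b)=a-b$ and $f$ continuous, such that
$$\liminf_{N\to\infty}e_N=0,\qquad\limsup_{N\to\infty}e_N=\sqrt2.$$
\end{theorem}

{\bf Remark} The model of Theorem \ref{t4} has constant variance and no error terms in (\ref{model}). For such models, convexity of $f$ would make $Ne_N$ superadditive, by Slepian's lemma. We do not obtain an $f$ of class $C^1$ in Theorem \ref{t4}.

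Some examples may help to place the criterion.

1. The model (\ref{intro}) has $f(x)=e^{-x^2}$, which is exceptional with $v=1$. It satisfies every hypothesis stated in \cite{GT2} except convexity. The limit exists if all moments of $\nu$ are finite, and no single finite moment is enough. The class $\mathcal P_{1,0}$ contains the limiting pressure of {\sl any} centered Gaussian system with variance $N$ and normalized {\sl a priori} measure, because in such a system $p_N'(\beta)=\beta(1-\Med{c_N}/N)$ and the covariance $c_N$ satisfies $0\le\Med{c_N}\le N$. With this normalization, the pressures of the SK model, of the REM and of the Edwards-Anderson models in all dimensions are thus subsequential limits of one mean field model.

2. Polynomials are not exceptional. Theorem \ref{t1} therefore covers the odd $p$-spin models with arbitrary bounded spins and an additional Curie-Weiss term, in agreement with the results quoted in the Introduction.

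3. The function $\cos x$ is not exceptional, whereas $\cos x+\varepsilon e^{-x^2}$ is exceptional for every $\varepsilon>0$.

4. The covariance in Theorem \ref{t3} is $N\exp(-|\sigma-\sigma'|^2/N)$, that of a particle in a Gaussian random potential \cite{FS}. This model satisfies all the hypotheses stated in \cite{GT2}. Its mutual overlap is unbounded.

\section{Proof of Theorem \ref{t1}}

The fact that $f(Q_N)$ is a covariance for every $N$ restricts the pair $(q,f)$ severely. Let $\Lambda$ be the closed convex hull of the range of $q$.

\begin{lemma}\label{structure}
After possibly replacing $q$ by $-q$ and $f(x)$ by $f(-x)$, one of the following holds.

{\rm(a)} The field $H_N-EH_N$ does not depend on $\sigma$.

{\rm(b)} The kernel $q$ has the form (\ref{diff}), for some constant $x_0$ and function $\phi$.

{\rm(c)} The function $f$ is convex on $\Lambda$.

{\rm(d)} The kernel $q$ is bounded, and $f$ is convex on $\Lambda\cap[q_0,\infty)$ for some $q_0\in\Lambda$. Moreover, for every $\varepsilon>0$ there is a continuous positive semidefinite kernel $k$ with $|k|\le4\sup|q|$ and $q\ge q_0-\varepsilon+k$.
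\end{lemma}

{\sl Proof.} Extend $q$ bilinearly to finitely supported signed measures on $\cS$, and let $\mathcal M$ be the set of finitely supported probability measures. A {\sl mixed spin} is a random element of $\mathcal M$ which takes finitely many values. For jointly defined mixed spins we write $[\mu,\mu']=Eq(\mu,\mu')$. Below, $X$ and $Y$ denote random elements of $\cS$ with finitely many values.

We claim that $f([\mu,\mu'])$ is symmetric and positive semidefinite. For $\delta_{X_1},\ldots,\delta_{X_n}$ with a rational joint law, the numbers $[\delta_{X_i},\delta_{X_j}]$ are the overlaps of $n$ configurations, and the claim holds. By continuity it holds for any joint law. Given general $\mu_1,\ldots,\mu_n$, draw $X_{il}$ from $\mu_i$, for $l\le K$, all conditionally independent. Then $[\delta_{X_{il}},\delta_{X_{jl'}}]=[\mu_i,\mu_j]$ unless $(i,l)=(j,l')$. The claim follows by testing with coefficients $a_i/K$ and letting $K\to\infty$. As a consequence,
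$$D(\mu,\mu')=\big(f([\mu,\mu])+f([\mu',\mu'])-2f([\mu,\mu'])\big)^{1/2}$$
is a pseudometric. If $D(\delta_X,\delta_Y)=0$ for all $X,Y$, we are in case (a).

By symmetry, $f(x)=f(y)$ for all $(x,y)$ in the convex hull $\Gamma$ of the points $(q(a,b),q(b,a))$. If $\Gamma$ has nonempty interior, $f$ is locally constant on the projection of that interior. Hence $f$ is constant on $\Lambda$, and (a) holds. Otherwise $\Gamma$ lies on a line. Since $\Gamma$ is invariant under exchange of the coordinates, either $q-x_0$ is antisymmetric for some $x_0$, or $q$ is symmetric.

\medskip
{\sl The antisymmetric case.} Let $\alpha=q-x_0$ and let $J$ be the convex hull of its range. Then $D(\delta_X,\delta_Y)=\Delta(E\alpha(X,Y))$, where $\Delta(x)^2=2f(x_0)-2f(x_0+x)$. Let $T$ be the convex hull of the triples $(\alpha(a,b),\alpha(b,c),\alpha(a,c))$. By the triangle inequality for $D$,
$$(0,y,z)\in T\quad\Longrightarrow\quad\Delta(y)=\Delta(z).$$
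Taking $a=b$, or $a=c$, shows that $T$ contains $(0,y,y)$ and $(-y,y,0)$ for every $y\in J$.

Suppose that $\alpha(a,b)+\alpha(b,c)+\alpha(c,a)=3\kappa\ne0$ for some $a,b,c$. Averaging over the cyclic permutations gives $(\kappa,\kappa,-\kappa)\in T$, and averaging this point with $(-\kappa,\kappa,0)$ gives $(0,\kappa,-\kappa/2)\in T$. If $y$ is interior to $J$ and $s>0$ is small, then $y=(1-s)y'+s\kappa$ with $y'\in J$, so that $(0,y,y-3s\kappa/2)\in T$. The continuous function $\Delta$ thus has a vanishing derivative from one fixed side throughout the interior of $J$. It is therefore equal to $\Delta(0)=0$ on $J$, and (a) holds. If instead all the cyclic sums vanish, (b) holds with $\phi(a)=\alpha(a,a_0)$, for any fixed $a_0$.

\medskip
{\sl The symmetric case.} Let $\eta$ range over the finitely supported signed measures of total mass zero. If $q(\eta,\eta)$ is always zero, then $2q(a,b)=q(a,a)+q(b,b)$. The inequality $D^2\ge0$ then says that $f$ is midpoint convex on $\Lambda$, and (c) holds.

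Otherwise, fix $\eta$ with $q(\eta,\eta)\ne0$. The set $I=\{q(\mu,\mu):\mu\in\mathcal M\}$ is then an interval with nonempty interior. The measures in $\mathcal M$ which charge every point in the support of $\eta$ form a convex set, and their values $q(\mu,\mu)$ are dense in $I$. So every interior point $x$ of $I$ equals $q(\mu,\mu)$ for such a $\mu$. Let $\tau$ be a fair random sign, and for small $s$ consider the mixed spins $\mu_\pm=\mu\pm s\tau\eta$. With $t=s^2q(\eta,\eta)$,
$$[\mu_\pm,\mu_\pm]=x+t,\qquad[\mu_+,\mu_-]=x-t,\qquad[\mu_\pm,\mu]=x.$$
Testing positivity on $(\mu_+,\mu_-,\mu)$ with the coefficients $(1,1,-2)$ and $(1,-1,0)$, we find
\begin{equation}\label{two}
f(x+t)+f(x-t)\ge2f(x),\qquad f(x+t)\ge f(x-t).
\end{equation}
The first inequality and continuity imply that $f$ is convex on $\bar I$.

Suppose that $q(\eta,\eta)$ takes both signs. Then the second inequality in (\ref{two}) is an equality for small $t$, and the convex function $f$ is constant on $I$. Fix $\mu\in\mathcal M$ with $q(\mu,\mu)$ interior to $I$. Given $X$, take an independent uniform variable $U$ on $[0,1]$, and let $\mu_s=\mu$ if $U\le s$, and $\mu_s=\delta_X$ otherwise. The function $[\mu_s,\mu_{s'}]$ is continuous, and
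$$[\mu_s,\mu_s]=s\,q(\mu,\mu)+(1-s)Eq(X,X)$$
is interior to $I$ for $s>0$. Thus $D(\mu_s,\mu_{s'})=0$ whenever $s>0$ and $s'$ is close to $s$. The triangle inequality and continuity give $D(\delta_X,\mu)=0$ for every $X$, and (a) holds.

After a change of sign, we may therefore assume that $q(\eta,\eta)\ge0$ for all $\eta$. Then $2q(a,b)\le q(a,a)+q(b,b)$, so that $\sup\Lambda=\sup I$. Let $q_0=\inf I$. If $q_0=-\infty$, then $\Lambda=\bar I$ and (c) holds. If $q_0$ is finite, the measure $(\delta_a+\delta_b)/2$ shows that $q(a,b)\ge2q_0-M$, so $q$ is bounded. Put $B=4\sup|q|$. For $0<\delta<1$ choose $\mu\in\mathcal M$ with $q(\mu,\mu)\le q_0+\delta^2$, and define
$$k(a,b)=q(\delta_a-\mu,\delta_b-\mu),\qquad u(a)=q(\delta_a-\mu,\mu).$$
The kernel $k$ is positive semidefinite, and $|k|\le B$. Evaluating the quadratic form $q$ at $\mu+\delta(\delta_a-\mu)$ gives $q_0\le q_0+\delta^2+2\delta u(a)+\delta^2B$. Hence
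$$q(a,b)=q(\mu,\mu)+u(a)+u(b)+k(a,b)\ge q_0-(1+B)\delta+k(a,b),$$
which is (d). $\Box$

\medskip
{\bf Convergence in cases (a), (c) and (d).} In case (a) the pressure is that of the model with $f=0$, which falls under (c).

For case (d) we use Talagrand's positivity principle, in the form of \cite[Theorem 1]{P1}. Let $x_1,x_2,\ldots$ be independent and uniform on $[0,1]$. Conditionally on them, let $h$ be the centered Gaussian field on the unit sphere of $\R^d$ with covariance $V\sum_{j\ge1}4^{-j}x_j^2(z\cdot z')^j$. For a probability measure $\lambda$ on the sphere, let $\lambda_h$ be the probability measure proportional to $e^h\lambda$. Then for every $\varepsilon>0$ there is $V$, independent of $d$ and $\lambda$, such that
\begin{equation}\label{pos}
E\,\lambda_h^{\otimes2}(z\cdot z'<-\varepsilon)\le\varepsilon.
\end{equation}
This extends to the sphere of a separable Hilbert space. Indeed, if $z_d$ is the normalized projection of $z$ on the first $d$ coordinates, then $z_d\to z$ and $e^{h(z_d)}\to e^{h(z)}$ in $L^1(P\otimes\lambda)$, and Fatou's lemma applies.

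Fix $\beta$ and $\varepsilon>0$. In case (d), write
$$k_N(\sigma,\sigma')=\frac1N\sum_ik(\sigma_i,\sigma_i')=U(\sigma)\cdot U(\sigma'),$$
with $U(\sigma)$ in a separable Hilbert space and $|U|^2\le B$. Let $h(\sigma)$ be the above field evaluated at $U(\sigma)/|U(\sigma)|$, or at a fixed unit vector if $U(\sigma)=0$. We choose $V$ so that (\ref{pos}) holds with $\varepsilon/\max(1,B)$; it does not depend on $N$. In case (c) we put $h=0$ and $V=0$.

Following \cite{GT2}, divide $\cS^N$ into sets on which $Q_N(\sigma,\sigma)$ and each component of $m_N(\sigma)$ vary by at most $\varepsilon$. Their number is bounded in $N$. By (\ref{split}), one of them, say $A$, has a restricted partition function with
$$E\ln Z_N^A\ge Np_N-C_\varepsilon\sqrt N.$$
Split a system of size $N'$ into $n$ blocks of size $N$, and a last block of size between $1$ and $N$. Denote by $\sigma^\ell$ the configuration of block $\ell$, by $\theta_\ell$ its fraction of the sites, and by $H^\ell$ independent Hamiltonians for the blocks. Interpolate between $\sum_\ell H^\ell(\sigma^\ell)$ at $t=0$ and an independent $H_{N'}$ at $t=1$, linearly in the mean and in the covariance, and call the result $H_t$. With independent copies $h^\ell$ of $h$, set
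$$\psi(t)=\frac1{N'}E\ln\int_{\{\sigma^1,\ldots,\sigma^n\in A\}}\exp\Big(-\beta H_t(\sigma)+\sum_{\ell\le n}h^\ell(\sigma^\ell)\Big)\,d\nu^{\otimes N'}(\sigma).$$
By (\ref{jensen}), as $N'\to\infty$ with $N$ fixed,
\begin{equation}\label{ends}
\psi(1)\le p_{N'}+\frac V{2N},\qquad\psi(0)\ge p_N-\frac{C_\varepsilon}{\sqrt N}-o(1).
\end{equation}
Writing $Q_\ell$ and $m_\ell$ for the variables of block $\ell$, formula (\ref{interp}) gives
\begin{align*}
\psi'(t)={}&\frac{\beta^2}2\Med{f\Big(\sum\theta_\ell Q_\ell(\sigma,\sigma)\Big)-\sum\theta_\ell f(Q_\ell(\sigma,\sigma))}\\
&-\beta\Med{g\Big(\sum\theta_\ell m_\ell\Big)-\sum\theta_\ell g(m_\ell)}\\
&-\frac{\beta^2}2\Med{f\Big(\sum\theta_\ell Q_\ell(\sigma,\sigma')\Big)-\sum\theta_\ell f(Q_\ell(\sigma,\sigma'))}.
\end{align*}
By the choice of $A$ and uniform continuity, the first two terms tend to zero as $n\to\infty$ and $\varepsilon\to0$, uniformly in $N$ and $t$. In case (c) the third term is nonnegative.

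In case (d), let $\Omega$ be a concave nondecreasing modulus of continuity of $f$ on $\Lambda$. Apply convexity to the numbers $\max(Q_\ell(\sigma,\sigma'),q_0)$. This bounds the third term from below by
$$-\beta^2\,\Omega\Big(\sum\theta_\ell\Med{(q_0-Q_\ell(\sigma,\sigma'))_+}\Big).$$
Fix $\ell\le n$ and condition on all the disorder except $h^\ell$. The Gibbs law of $\sigma^\ell$ is then a fixed measure tilted by $e^{h^\ell}$. By (\ref{pos}), the event $k_N(\sigma^\ell,\sigma'^\ell)<-\varepsilon$ has averaged probability at most $\varepsilon$. Outside this event, $Q_\ell\ge q_0-2\varepsilon$. The argument of $\Omega$ is thus at most $C(\varepsilon+1/n)$, with $C$ depending only on $q$.

Together with (\ref{ends}), this gives in both cases
$$\liminf_{N'\to\infty}p_{N'}\ge p_N-\frac{C_\varepsilon}{\sqrt N}-\frac V{2N}-\zeta(\varepsilon),$$
where $\zeta$ does not depend on $N$, and $\zeta(\varepsilon)\to0$ as $\varepsilon\to0$. We take the upper limit in $N$ and then let $\varepsilon\to0$. Since $p_N$ is bounded by (\ref{jensen}), it converges.

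\medskip
{\bf Case (b).} Let $\Phi(\sigma)=N^{-1}\sum_i\phi(\sigma_i)$. By the claim at the start of the proof of Lemma \ref{structure}, $f(x_0+x-y)$ is a covariance on the convex hull of $\phi(\cS)$. So we can write
$$H_N=Ng(m_N)+\sqrt N\,W(\Phi),$$
where $W$ is a centered Gaussian process with this covariance. Let $p^0(\beta)$ be the limiting pressure for $W=0$, which exists by case (c).

An independent summand $W_1$ of $W$ whose values form a totally bounded subset of $L^2$ changes $p_N$ by $o(1)$. To see this, project $W_1$ on a finite dimensional subspace of its Gaussian span, so that the remainder has variance at most $\varepsilon$. The projection has an integrable supremum norm and changes $p_N$ by $O(N^{-1/2})$. The remainder is independent of the projection, and changes $p_N$ by at most $\beta^2\varepsilon/2$, by (\ref{jensen}).

If $\phi$ is bounded, this applies to $W$ itself, and $p_N\to p^0$. If $\phi$ is unbounded, the convex hull of its range contains a half line. Then $f(x_0+\cdot)$ is positive definite on $\R$, and Bochner's theorem gives the representation (\ref{exc}), possibly with $v=0$. The part of $W$ coming from the atoms of $\varrho$ is totally bounded in $L^2$, and we discard it. If $v=0$, again $p_N\to p^0$.

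We are left with an exceptional $f$ and a stationary process $W$ of variance $v$. By (\ref{jensen}), $\liminf p_N\ge p^0$. We prove that
\begin{equation}\label{upper}
\limsup_{N\to\infty}p_N(\beta)\le p^0(\beta)+\frac{v\beta^2}{2(1+r)}.
\end{equation}
For $r=0$ this follows from (\ref{jensen}), so let $r>0$. We use the usual fractional moment bound: if $\xi_j$ are centered Gaussian variables of variance $vN$, $w_j\ge0$ and $0<\gamma\le1$, then
\begin{equation}\label{frac}
\exp\Big(\gamma E\ln\sum_jw_je^{\beta\xi_j}\Big)\le E\Big(\sum_jw_je^{\beta\xi_j}\Big)^\gamma\le e^{\gamma^2\beta^2vN/2}\sum_jw_j^\gamma.
\end{equation}
The covariance of $W$ is uniformly continuous. By (\ref{interp}), replacing $\Phi$ by $\delta\lfloor\Phi/\delta\rfloor$ changes $p_N$ by an amount which vanishes with $\delta$, uniformly in $N$. Let $G_N$ be the Gibbs measure for $W=0$, and put $w_j=G_N(\lfloor\Phi/\delta\rfloor=j)$.

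Changing one spin changes $Ng(m_N)$ by $o(N)$. Hence the one-spin marginals of $G_N$ have density at most $e^{o(N)}$ with respect to $\nu$. Since $|\Phi|^r\le\sum_i|\phi(\sigma_i)|^r$, it follows that $\sum_jw_j(1+|j|)^r\le e^{o(N)}$. For $1/(1+r)<\gamma<1$, H\"older's inequality gives
$$\sum_jw_j^\gamma\le\Big(\sum_jw_j(1+|j|)^r\Big)^\gamma\Big(\sum_j(1+|j|)^{-r\gamma/(1-\gamma)}\Big)^{1-\gamma}\le e^{o(N)}.$$
By (\ref{frac}), the upper limit of the discretized pressure is at most $p^0+\gamma v\beta^2/2$. Letting $\delta\to0$ and $\gamma\to1/(1+r)$ proves (\ref{upper}), and with it the theorem. $\Box$

\section{Proof of Theorem \ref{t2}}

Discarding the atoms of $\varrho$ does not change the limit points, as we have just seen. We may thus assume that $\varrho$ has no atoms. We write $F(x)=f(x_0+x)$, so that $F(0)=v$, and $p_N(\beta;\nu)$ to show the dependence on $\nu$.

The function $p_N$ is convex, and $p_N'=\beta(v-\Med{f(Q_N)})$ lies in $[0,v\beta]$. Together with (\ref{upper}), where now $p^0=0$, this shows that every limit point belongs to $\mathcal P_{v,r}$. It also shows that pointwise estimates in $\beta$ are locally uniform.

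For the converse, the idea is that one rare spin can carry an entropy of order $N$, and then behaves as a REM. Recall \cite{D,B} that if $\xi_1,\ldots,\xi_K$ are independent centered Gaussian variables of variance $vN$, and $N^{-1}\ln K\to s\ge0$, then
\begin{equation}\label{rem}
\frac1NE\ln\frac1K\sum_{j=1}^Ke^{\beta\xi_j}\longrightarrow R_s(\beta)=\int_0^\beta\min(vb,\sqrt{2vs})\,db.
\end{equation}
A direct computation gives the second expression
\begin{equation}\label{rem2}
R_s(\beta)=\inf_{0<\gamma\le1}\Big(\frac{1-\gamma}\gamma\,s+\frac{\gamma v\beta^2}2\Big).
\end{equation}

\medskip
{\sl Approximation of the target.} Every $p\in\mathcal P_{v,r}$ is a locally uniform limit of functions
\begin{equation}\label{envelope}
P=\max\big(0,\,R_{s_1}-t_1,\ldots,R_{s_n}-t_n\big),\qquad0\le s_1\le\ldots\le s_n,\quad t_\ell>rs_\ell.
\end{equation}
Indeed, given $\beta_0$, put $s=p'(\beta_0)^2/(2v)$ and $t=R_s(\beta_0)-p(\beta_0)$. The derivative of $R_s-p$ is $\min(v\beta,p'(\beta_0))-p'(\beta)$. It is nonnegative before $\beta_0$ and nonpositive after it. Thus $R_s-t\le p$, with equality at $\beta_0$. At $\beta=(1+r)p'(\beta_0)/v$, this inequality and (\ref{class}) give $(1+2r)s-t\le(1+r)s$, that is, $t\ge rs$. It now suffices to let $\beta_0$ run over a fine grid and to increase each $t$ slightly.

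\medskip
{\sl Realization at one size.} Fix $P$ as in (\ref{envelope}), a finitely supported $\nu_0$, and $\varepsilon>0$. We construct measures $\nu_N\to\nu_0$ in $\mathcal X_r$ such that
\begin{equation}\label{realize}
\limsup_{N\to\infty}|p_N(\beta;\nu_N)-P(\beta)|\le\varepsilon\beta^2\qquad\forall\beta.
\end{equation}
Let $K_\ell=\lceil e^{s_\ell N}\rceil$. There is a positive integer $d$ such that
\begin{equation}\label{decor}
|F(dj)|\le\varepsilon,\qquad1\le j\le K_n.
\end{equation}
In fact, for each $j$ the image of $\varrho$ under $\omega\mapsto j\omega$ mod $2\pi$ has no atoms. By Wiener's lemma, the Ces\`aro averages in $d$ of $F(dj)^2$ tend to zero, and so do those of $\sum_{j\le K_n}F(dj)^2$. When $r>0$, the function $F$ vanishes at infinity, and we take $d$ independent of $N$.

Let $\lambda_\ell$ be the uniform measure on $\{Ndj:1\le j\le K_\ell\}$, and define, for large $N$,
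$$\nu_N=\Big(1-\sum_{\ell=1}^ne^{-t_\ell N}\Big)\nu_0+\sum_{\ell=1}^ne^{-t_\ell N}\lambda_\ell.$$
Since $t_\ell>rs_\ell$, we have $\nu_N\to\nu_0$ in $\mathcal X_r$.

For the lower bound in (\ref{realize}), keep only the component $e^{-t_\ell N}\lambda_\ell$ in the integral over $\sigma_1$. By Jensen's inequality, move the integral over $\sigma_2,\ldots,\sigma_N$ outside the logarithm. For fixed values of these spins, the $K_\ell$ remaining energies have variance $vN$, and by (\ref{decor}) their mutual covariances are at most $\varepsilon N$ in absolute value. From (\ref{interp}) and (\ref{rem}) we obtain
\begin{equation}\label{onespin}
p_N(\beta;\nu_N)\ge R_{s_\ell}(\beta)-t_\ell-\varepsilon\beta^2-o(1).
\end{equation}
Moreover $p_N\ge0$, by (\ref{jensen}).

For the upper bound, expand $\nu_N^{\otimes N}$ and group the terms according to the largest index $\ell$ for which $\lambda_\ell$ occurs. The term containing only $\nu_0$ gets the index $0$, with $s_0=t_0=0$ and $K_0=1$. Group $\ell$ has mass at most $Ne^{-t_\ell N}$. On its support, $\sum_i\sigma_i$ is an integer of size $O(N)$ plus $Nd$ times an integer in $[0,NK_\ell]$. It therefore takes $O(N^2K_\ell)$ values, and $H_N$ depends only on this sum. If $w_j$ are the masses of these values, concavity gives
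$$\sum_jw_j^\gamma\le(Ne^{-t_\ell N})^\gamma\,(CN^2K_\ell)^{1-\gamma}.$$
By (\ref{frac}) and (\ref{rem2}), the pressure of group $\ell$ is at most $R_{s_\ell}(\beta)-t_\ell+o(1)$. Now (\ref{split}) gives $p_N(\beta;\nu_N)\le P(\beta)+o(1)$, and (\ref{realize}) is proved.

\medskip
{\sl The Baire argument.} For fixed $N$, the pressure is continuous in $\nu$, locally uniformly in $\beta$. Indeed, the partition functions $Z,Z'$ of two measures $\nu,\nu'$ satisfy
$$|\ln Z-\ln Z'|\le|Z-Z'|\,(1/Z+1/Z').$$
The first factor has $L^2$ norm at most $Ne^{\beta^2vN}\sum_a|\nu(a)-\nu'(a)|$. The second has $L^2$ norm at most $2e^{\beta^2vN}$, by Jensen's inequality.

Choose a dense sequence $p^{(i)}$ in $\mathcal P_{v,r}$. The sets
$$O_{ij}=\Big\{\nu\in\mathcal X_r:\ \sup_{\beta\le j}|p_N(\beta;\nu)-p^{(i)}(\beta)|<1/j\ \text{ for some }N\ge j\Big\}$$
are then open. They are dense by (\ref{envelope}) and (\ref{realize}), because finitely supported measures are dense in $\mathcal X_r$. By Baire's theorem their intersection is a dense $G_\delta$ set. For $\nu$ in this set every $p^{(i)}$ is a limit point of $(p_N)$, and the set of limit points is closed. The last assertion of the theorem follows, since $\mathcal P_{v,r}$ contains both $0$ and $v\beta^2/(2(1+r))$. $\Box$

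\section{Proofs of Theorems \ref{t3} and \ref{t4}}

{\bf Proof of Theorem \ref{t3}.} For $k\ge2$, let $K_k$ be large integers, and put
$$y_k=\ln K_k,\qquad w_k=e^{-4y_k/k},\qquad A_k=\{jK_k:1\le j\le K_k\}.$$
The measure $\nu$ spreads the mass $w_k$ uniformly on $A_k$, and gives the remaining mass $w_0$ to the origin. We let $K_k$ grow so fast that the sets $A_k$ are disjoint, $w_{k+1}\le w_k/2$,
\begin{equation}\label{growth}
\ln\frac1{w_0}+\sum_{j\ge2}3y_je^{-y_j/j}\le\frac18,\qquad\text{and}\qquad\delta_N+\frac2N\le\frac1{8k}\quad\forall N>\frac{y_k}k.
\end{equation}

The limit of $p_N(\beta)$ exists by Theorem \ref{t1}, and is at most $\beta^2/2$. For $\beta>0$, take $N=\lfloor y_k/\beta^2\rfloor$ and argue as for (\ref{onespin}), with $\sigma_1\in A_k$. As $k\to\infty$, the cost $N^{-1}\ln(1/w_k)$ tends to zero, the correlations are at most $e^{-K_k^2/N}\to0$, and $N^{-1}\ln K_k\to\beta^2$. Since $R_{\beta^2}(\beta)=\beta^2/2$ for $v=1$, the limit equals $\beta^2/2$.

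Because $p_N'\le\beta$, it is enough to bound $p_N(1)$. Let $y_k/k<N\le y_{k+1}/(k+1)$, and put $\gamma=1-1/k\ge1/2$ and $B_k=\{0\}\cup A_2\cup\ldots\cup A_k$. For $j\le k$ we have $\ln(1/\nu(a))\le3y_j$ on $A_j$, and
$$\sum_{a\in A_j}\nu(a)^\gamma=e^{y_j(1/k-4\gamma/j)}\le e^{-y_j/j}.$$
The inequality $x^\gamma-x\le k^{-1}x^\gamma\ln(1/x)$ and (\ref{growth}) then give $\sum_{a\in B_k}\nu(a)^\gamma\le1+1/(8k)$.

Write $Z_N(1)=Z'+Z''$, where $Z'$ is the contribution of $B_k^N$. By (\ref{frac}),
$$E(Z')^\gamma\le e^{N(\gamma^2/2+1/(8k))}\le e^{N(\gamma/2-1/(8k))}.$$
The complement of $B_k^N$ has mass at most $2Nw_{k+1}\le e^{-N}$. So $E(Z'')^\gamma\le(EZ'')^\gamma\le1$, which is smaller than the previous bound. Therefore
$$p_N(1)\le\frac1{\gamma N}\ln EZ_N(1)^\gamma\le\frac12-\frac1{8k}+\frac2N\le\frac12-\delta_N.\qquad\Box$$

\medskip
{\bf Proof of Theorem \ref{t4}.} Let $\Phi(\sigma)=N^{-1}\sum_i\sigma_i$. We take $H_N=-\sqrt N\sum_kW_k(\Phi)$, where the $W_k$ are independent stationary Gaussian trigonometric polynomials. We construct them by induction, together with finite sets $\{0\}=T_0\subset T_1\subset\ldots$ and primes $n_1<n_2<\ldots$. The process $W_k$ will be almost invisible at all sizes below $n_k$, and will act as a REM at size $n_k$.

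At step $k$, choose $0<\eta_k\le2^{-k}$ and a prime $n=n_k$ larger than the previous ones, such that
\begin{equation}\label{prev}
\eta_k\,E\sup|W_j'|\le2^{-j}\quad\forall j<k,\qquad(n-1)^{-1/2}\sum_{j<k}E\sup|W_j|\le2^{-k}.
\end{equation}
Take a large integer $K$, with $\ln K\ge2^k$, and rationally independent numbers $b_1,\ldots,b_K$ in $(0,\eta_k/n!)$. Set
$$T_k=T_{k-1}\cup\{n!\,b_1,\ldots,n!\,b_K\}.$$
By Kronecker's theorem, for each $\chi\in\{0,\ldots,n-1\}^K$ there is $\omega_\chi\in\R$ such that, for all $j$, $\omega_\chi b_j$ is as close as we wish to $2\pi\chi_j/n$ modulo $2\pi$. Let $W_k$ be centered, with covariance $F_k(x-y)/\ln K$, where
$$F_k(x)=n^{-K}\sum_\chi\cos(\omega_\chi x).$$
As the accuracy in Kronecker's theorem improves, for each $z\in\Z^K$,
\begin{equation}\label{kron}
F_k(z\cdot b)\to1\ \text{ if }z\in n\Z^K,\qquad F_k(z\cdot b)\to0\ \text{ otherwise}.
\end{equation}

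Put $u_{N,k}=N^{-1/2}E\max_{\sigma\in T_k^N}W_k(\Phi(\sigma))$. We claim that, choosing first $K$ and then the accuracy, we can arrange that
\begin{equation}\label{three}
u_{N,k}\le\sqrt2+2^{-k}\ \ \forall N,\qquad u_{N,k}\le2^{-k}\ \ \forall N<n,\qquad u_{n,k}\ge\sqrt2-2^{-k}.
\end{equation}

The standard bound on Gaussian maxima gives $u_{N,k}\le(2\ln|T_k|/\ln K)^{1/2}$. This proves the first inequality for large $K$.

If $N<n$, then $n!/N$ is a multiple of $n$. Hence $\Phi(\sigma)=\Phi(\tilde\sigma)+z\cdot b$ with $z\in n\Z^K$, where $\tilde\sigma\in T_{k-1}^N$ is obtained by replacing the new spin values with $0$. By (\ref{kron}), the finitely many differences $W_k(\Phi(\sigma))-W_k(\Phi(\tilde\sigma))$ have arbitrarily small variance. Up to an arbitrarily small error, $u_{N,k}\le(2\ln|T_{k-1}|/\ln K)^{1/2}$. This proves the second inequality.

If $N=n$, each $n$-element subset $A$ of $\{1,\ldots,K\}$ gives a configuration with $\Phi=(n-1)!\sum_{j\in A}b_j$. Since $n$ is prime, it does not divide $(n-1)!$. By (\ref{kron}), the $\binom Kn$ corresponding values of $W_k$ become independent as the accuracy improves. For independent variables of variance $1/\ln K$, the expected maximum is asymptotic to $(2\ln\binom Kn/\ln K)^{1/2}$, which tends to $\sqrt{2n}$ as $K\to\infty$. This proves the third inequality and completes the induction.

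The set $\cS=\bigcup_kT_k$ is compact, because $\eta_k\to0$. The variances of the $W_k$ are summable, so $\sum_kW_k$ has a continuous covariance $f(x-y)$. Let $\bar u_{N,k}$ be defined as $u_{N,k}$, with the supremum over $\cS^N$. Replacing the spins outside $T_k$ with $0$ and using (\ref{prev}), we get $\bar u_{N,k}\le u_{N,k}+2^{-k}$. By Jensen's inequality and subadditivity of the supremum,
$$\sup_ju_{N,j}\le e_N\le\sum_j\bar u_{N,j}.$$

For $N=n_k-1$, the terms with $j<k$ contribute at most $2^{-k}$, by (\ref{prev}). Those with $j\ge k$ contribute at most $4\cdot2^{-k}$, by (\ref{three}). Hence $e_{n_k-1}\to0$. For $n_k\le N<n_{k+1}$, the same estimates give $e_N\le\sqrt2+5\cdot2^{-k}$. Finally, $e_{n_k}\ge\sqrt2-2^{-k}$ and $e_N\ge0$ for all $N$. $\Box$

\section{Conclusions}

For one overlap with continuous kernel, we have determined how far the convexity hypothesis of \cite{GT2} can be weakened. It can be replaced by the requirement that $f$ is not exceptional, and by no weaker condition on $f$. The only obstruction is a stationary random potential acting on an unbounded magnetization. There a single spin can carry an extensive entropy, which the other spins cannot reproduce at larger sizes.

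The counterexamples apply {\sl a fortiori} to the class with several overlaps, but our classification does not. In view of \cite{Ho}, it is natural to ask whether, in that class too, non-convergence always requires an unbounded component of the form $\phi(a)-\phi(b)$. We also leave open whether the ground state energy always converges when the overlaps are bounded, $f$ is of class $C^1$, and the covariance has no error term.

\begin{thebibliography}{99}

\bibitem{GT1} F. Guerra, F. L. Toninelli, {\sl The thermodynamic limit in mean field spin glass models}, Commun. Math. Phys. {\bf 230}, 71--79 (2002).

\bibitem{GT2} F. Guerra, F. L. Toninelli, {\sl The infinite volume limit in generalized mean field disordered models}, arXiv:cond-mat/0208579.

\bibitem{T} M. Talagrand, {\sl On Guerra's broken replica-symmetry bound}, C. R. Math. Acad. Sci. Paris {\bf 337}, 477--480 (2003).

\bibitem{P1} D. Panchenko, {\sl A note on Talagrand's positivity principle}, Electron. Commun. Probab. {\bf 12} (2007), arXiv:0708.2453.

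\bibitem{P2} D. Panchenko, {\sl The Parisi formula for mixed $p$-spin models}, Ann. Probab. {\bf 42}, 946--958 (2014).

\bibitem{CIM} H.-B. Chen, V. Issa, J.-C. Mourrat, {\sl Free energy of non-convex multi-species spin glasses with centered Ising spins}, arXiv:2606.16636.

\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione, {\sl Interpolation is all you need: mean-field spin-glasses beyond convexity}, arXiv:2612.24240.

\bibitem{Ho} F.-H. Ho, {\sl Convergence of the free energy of vector spin glasses with non-convex interactions}, arXiv:2609.39307.

\bibitem{CHI} H.-B. Chen, F.-H. Ho, V. Issa, {\sl Free energy of non-convex vector spin glasses}, arXiv:2610.18744.

\bibitem{Sch} I. J. Schoenberg, {\sl Positive definite functions on spheres}, Duke Math. J. {\bf 9}, 96--108 (1942).

\bibitem{D} B. Derrida, {\sl Random-energy model: an exactly solvable model of disordered systems}, Phys. Rev. B {\bf 24}, 2613--2626 (1981).

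\bibitem{F} W. Feller, {\sl An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley (1971).

\bibitem{FS} Y. V. Fyodorov, H.-J. Sommers, {\sl Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian}, Nucl. Phys. B {\bf 764}, 128--167 (2007).

\bibitem{B} A. Bovier, {\sl Statistical Mechanics of Disordered Systems}, Chapter 9, Cambridge University Press (2006).

\end{thebibliography}

\end{document}
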